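# TYPICAL SMOOTH TRAJECTORIES CAN BE ESTIMATED FASTER THAN THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

A closed curve $f$ in $\mathbb R^D$, $D\ge2$, is observed through the unlabelled points $f(k/n)+e_{n,k}$, with Gaussian errors of fixed variance. Uniformly over a Hölder ball of order $r+\frac12$ around a circle, the trajectory cannot be estimated in Hausdorff distance faster than $(\log n)^{-r-1/2}$. We show that for large $r$ this is far from the typical rate. Let $f$ be drawn from periodic $r$-fold integrated Brownian motion, the Gaussian law of the same smoothness. For every $\alpha<D$ and all $r\ge r_0(\alpha,D)$, an explicit estimator recovers almost every simple regular such curve with error $O((\log n)^{-\alpha r})$. No estimator attains $(\log n)^{-D(r+11)}$. The optimal exponent is therefore asymptotic to $Dr$ as $r\to\infty$. The error variance need not be known.

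*Key words and phrases.* Unlabelled data, trajectory estimation, deconvolution, Christoffel function, plurisubharmonic function.

## 0. Introduction.

Let $f:\mathbb R\to\mathbb R^D$, $D\ge2$, have period one, and let $L=f([0,1])$ be its trajectory. We observe the unordered set

$$\{Z_{n,k}=f(k/n)+e_{n,k}:\ 1\le k\le n\},\tag{0.1}$$

where the $e_{n,k}$ are i.i.d. $N(0,\sigma^2I)$ and $\sigma>0$ is fixed. Chow (1987) introduced the problem of recovering $L$ from (0.1), for $C^1$ curves in the plane. When $f'\ne0$, his estimator has error $O((\log n)^{\varepsilon-1/12})$ in the Hausdorff distance $d_H$. He asked for a simpler procedure, and for one that does not use $\sigma$.

Later work on this problem, now called manifold deconvolution, concerns the worst case over a class. For a truncated Hausdorff loss, Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012) placed the minimax risk roughly between $(\log n)^{-1}$ and $(\log n)^{-1/2}$. Capitao-Miniconi, Gassiat and Lehéricy (2023) reached $(\log n)^{-1}$, up to powers of $\log\log n$, for classes of compact supports. Fefferman, Ivanov, Lassas and Narayanan (2023) fit a manifold under large noise, Lo and Khoo (2024) treat polygonal curves by moments, and Rigollet and Weed (2019) treat the one-dimensional analogue. The oscillating alternatives of Fan and Truong (1993) and of Genovese et al. limit what smoothness can contribute: at Hölder smoothness $\beta$, the worst-case exponent of $1/\log n$ is at most $\beta$, in every dimension.

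We show that typical curves of high but finite smoothness break this limit, by a factor that approaches $D$. Fix an integer $r\ge2$, a periodic $f_0\in C^{r+1}$ and $\lambda>0$, and let

$$f(t)=f_0(t)+\lambda\sum_{k\ge1}k^{-r-1}(\xi_k\cos2\pi kt+\xi_k'\sin2\pi kt),\tag{0.2}$$

with $\xi_k,\xi_k'$ i.i.d. $N(0,I)$ and independent of the errors. The series is periodic $r$-fold integrated Brownian motion, the prior behind periodic smoothing splines [Wahba (1990)]. Its paths have every Hölder order below

$$\beta=r+\tfrac12$$

and no higher order. Let $\mathcal S$ be the set of simple closed curves with $f'\ne0$. It has probability one if $D\ge3$ and positive probability if $D=2$.

For almost every $f\in\mathcal S$, the best attainable exponent turns out to be $(D+o(1))r$ as $r\to\infty$. In the plane, the rate is thus nearly the square of the worst-case limit, and each further dimension improves it. The estimator requires one matrix inversion, and a variant of it does not use $\sigma$.

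The main step is geometric: polynomials of degree $m$ separate a typical curve from every point at distance nearly $m^{-Dr}$. The proof uses pluripotential theory. The closest work we know there is by Diederich and Fornæss (1982) and Coman, Levenberg and Poletsky (2005), on whether a smooth curve is pluripolar. The exponent $1/D$ that appears below also occurs in the latter paper, as the weight of a multipole Green function.

## 1. Preliminary results.

We collect the standard facts that will be used. The letters $c,C$ denote positive constants, and $N$ is a standard normal vector in $\mathbb R^D$.

(a) Let $\mathcal P_m$ be the real polynomials on $\mathbb R^D$ of degree at most $m$. Let $M=\binom{m+D}{D}$ be its dimension and $\|P\|$ the Euclidean norm of the coefficients. The operators $\mathcal H_s=\exp(s\Delta/2)$, $s\in\mathbb R$, form a group on polynomials, and $\mathcal H_sP=\mathbb E P(\cdot+\sqrt sN)$ for $s\ge0$. For $|s|\le m$ their norm on $\mathcal P_{2m}$ is at most $m^{Cm}$. The Hermite expansion $\mathbb EP(\sqrt sN)^2=\sum_{\mathbf a}s^{|\mathbf a|}(\partial^{\mathbf a}\mathcal H_sP(0))^2/\mathbf a!$ then gives

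$$m^{-Cm}\|P\|^2\le\mathcal H_s(P^2)(0)\le m^{Cm}\|P\|^2,\qquad P\in\mathcal P_m,\quad1\le s\le m.\tag{1.1}$$

(b) We write psh for plurisubharmonic [Klimek (1991)]. Let $U$ be psh near $\overline G$ and $w$ psh in the open set $G$, with $\limsup w\le U$ on $\partial G$. Then replacing $U$ by $\max(U,w)$ in $G$ gives a psh function.

(c) [Ohsawa and Takegoshi (1987), in the form used by Demailly (1992).] Let $\varphi$ be bounded and psh on a ball $\mathbb B\subset\mathbb C^D$, and let $z\in\mathbb B$. There is a holomorphic $F$ with $F(z)=e^{\varphi(z)}$ and $\int_{\mathbb B}|F|^2e^{-2\varphi}\le C(\mathbb B)$.

(d) *Two-constants theorem* [Ransford (1995)]. Let $F$ be holomorphic on a rectangle with $|F|\le C_1$, and let $|F|\le C_2\le C_1$ on an interior segment. Then $|F(z)|\le C_2^{\omega}C_1^{1-\omega}$, where $\omega$ is the harmonic measure of the segment at $z$.

(e) Let $Q\ne0$ be a real polynomial of degree at most $k$ in Gaussian variables. Then $\|Q\|_{L^2}\le C^k\|Q\|_{L^1}$ [Janson (1997)], and [Carbery and Wright (2001)]

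$$\mathbb P(|Q|\le t\|Q\|_{L^2})\le Ckt^{1/k}.\tag{1.2}$$

Both constants are absolute.

(f) [Borell (1975).] Let $Y$ be an almost surely finite measurable seminorm of a Gaussian process. If $Y\le\Gamma$ on the Cameron–Martin unit ball, then $\mathbb EY<\infty$ and $\mathbb P(Y>\mathbb EY+t)\le\exp(-t^2/2\Gamma^2)$.

(g) [Han and Niles-Weed (2024), Theorem 1.2.] Suppose $\chi^2(P_j\|P_k)\le\Gamma$ for all $j,k\le n$. The law of a randomly permuted sample from $P_1\otimes\dots\otimes P_n$ has $\chi^2$ divergence at most $(1+\Gamma)^{1+\Gamma}-1$ from $(n^{-1}\sum P_k)^{\otimes n}$.

(h) *Bulinskaya's lemma* [Azaïs and Wschebor (2009)]. A $C^1$ random map from an open subset of $\mathbb R^k$ to $\mathbb R^l$, $l>k$, with locally uniformly bounded one-point densities almost surely has no zero. Applied to $f'$ and to $f(s)-f(t)$, this gives $\mathbb P(\mathcal S)=1$ for $D\ge3$. For $D=2$ we have $\mathbb P(\mathcal S)>0$, because $\mathcal S$ is open in $C^1$ and (0.2) has full support modulo constants.

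## 2. Statements of the main results.

A heuristic count suggests the answer. The data determine the moments of the occupation measure up to degree about $\log n$, and there are about $(\log n)^D$ of these. If each moment fixed one Fourier coefficient of $f$, the remaining error would be about $(\log n)^{-D\beta}$. The usual least favourable curves are so symmetric that most of their moments vanish.

To use all the moments, put

$$m=\lfloor\log n/(\log\log n)^2\rfloor,\qquad\text{so that }m^{Cm}=n^{o(1)}.$$

For a trial variance $s$, define a linear functional on polynomials by

$$\mathcal M_s(P)=n^{-1}\sum_{k=1}^n(\mathcal H_{-s}P)(Z_{n,k})+n^{-1/4}(\mathcal H_{m-s}P)(0).\tag{2.1}$$

It does not depend on the labels. Its second term is a ridge penalty. Our detector and estimator are

$$X_{n,s}(z)=\sup\{P(z)^2:P\in\mathcal P_m,\ \mathcal M_s(P^2)\le1\},\qquad T_n(s)=\{z:X_{n,s}(z)\le e^{(\log m)^2}\}.\tag{2.2}$$

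When the matrix $(\mathcal M_s(z^{\mathbf a+\mathbf b}))$ is positive definite, $X_{n,s}$ is the quadratic form of its inverse, evaluated at the monomials. It is the reciprocal of a Christoffel function. Such functions were used to estimate supports from noiseless data by Lasserre and Pauwels (2019) and by Vu, Bachoc and Pauwels (2019).

**THEOREM 1.** *Let $0<\alpha<D$. There is $r_0(\alpha,D)$ such that, for $r\ge r_0$ and almost every $f\in\mathcal S$ under* (0.2),

$$\mathbb P_f\big(d_H(T_n(\sigma^2),L)\le(\log n)^{-\alpha r}\text{ for }n\text{ large}\big)=1.$$

The set $T_n(\sigma^2)$ does not depend on $\alpha$, $r$, $\lambda$ or $f_0$. When $\sigma$ is unknown, we follow Lindsay (1989) and put

$$\hat s_n=\sup\{s:\mathcal M_s(P^2)\ge0\text{ for all }P\in\mathcal P_m\}.$$

**THEOREM 2.** *Theorem* 1 *remains true with $T_n(\sigma^2)$ replaced by $T_n(\hat s_n-m^{-(\alpha+D)r})$.*

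In the next theorem, $\hat T_n$ is any sequence of estimators based on (0.1). It may depend on $\sigma$, $r$, $\lambda$ and $f_0$.

**THEOREM 3.** *Let $r\ge2$.*

(a) *If $f$ is drawn from* (0.2), *then $\mathbb P\big(f\in\mathcal S,\ d_H(\hat T_n,L)\le(\log n)^{-D(r+11)}\big)\to0$.*

(b) *Let $\mathcal C$ be a $C^{r,1/2}$ neighbourhood of the uniformly traversed unit circle. If $\varepsilon_n=o((\log n)^{-\beta})$, then $\inf_{f\in\mathcal C}\mathbb P_f(d_H(\hat T_n,L)\le\varepsilon_n)\to0$.*

Part (b) adapts the standard construction to (0.1) and is included for comparison. Theorems 1 and 3(a) give the following.

**COROLLARY 4.** *Let $e(r,D)$ be the supremum of those $e$ for which some estimator has error $O((\log n)^{-e})$ almost surely, for almost every $f\in\mathcal S$. Then $e(r,D)/r\to D$ as $r\to\infty$.*

Theorems 1 and 2 rest on a statement that involves no noise.

**THEOREM 5.** *Let $0<\alpha<D$ and $\alpha'>\alpha$. There are $\eta>0$ and $r_0$, depending only on $\alpha,\alpha',D$, such that the following holds for $r\ge r_0$, almost every $f\in\mathcal S$ and all large $m$. For every $z\in\mathbb R^D$ with $\operatorname{dist}(z,L)\ge m^{-\alpha r}$, some $P\in\mathcal P_m$ satisfies*

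$$P(z)\ge\exp(m^\eta),\qquad\|P\|\le e^m,\qquad|P|\le1\text{ within distance }m^{-\alpha'r}\text{ of }L.$$

Section 3 deduces Theorems 1 and 2 from Theorem 5. Section 4 proves Theorem 3. Sections 5 and 6 prove Theorem 5.

## 3. Proofs of Theorems 1 and 2.

Let $\mu_n=n^{-1}\sum_k\delta_{f(k/n)}$ and $\mu_{n,v}=\mu_n*N(0,vI)$.

**LEMMA 3.1.** *Let $f$ be bounded. Almost surely, for all large $n$, all $v\in[0,1]$ and all nonzero $P\in\mathcal P_m$,*

$$\mu_{n,v}(P^2)<\mathcal M_{\sigma^2-v}(P^2)\le\mu_{n,v}(P^2)+n^{-1/5}\|P\|^2.$$

PROOF. For a monomial of degree at most $2m$, the first term of $\mathcal M_{\sigma^2}$ is an unbiased estimate of its $\mu_n$-integral. The summands are independent and have $L^8$ norm $n^{o(1)}$, so the error has eighth moment at most $n^{-4+o(1)}$. By the Borel–Cantelli lemma, all these errors are eventually below $n^{-1/3}$. By (1.1), the ridge term of $\mathcal M_{\sigma^2}(P^2)$ is $n^{-1/4+o(1)}\|P\|^2$. Hence

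$$\mathcal M_{\sigma^2}(P^2)-\mu_n(P^2)=n^{-1/4+o(1)}\|P\|^2$$

uniformly in $P$. Apply this to $P(\cdot+\sqrt vN)$ and average, using $\mathcal M_{s-v}=\mathcal M_s\mathcal H_v$. □

Let $\bar\alpha=(\alpha+D)/2$ and choose $\alpha<\alpha_1<\alpha_2<\bar\alpha<\alpha_3<D$. Take $r$ so large that $(\bar\alpha-\alpha_2)r\ge1$ and $(\alpha_3-\bar\alpha)r\ge1$, and that Theorem 5 applies to the pairs $(\alpha_1,\alpha_2)$ and $(\alpha_3,D)$. We claim that eventually

$$d_H(T_n(\sigma^2-v),L)\le m^{-\alpha_1r}\qquad\text{for all }0\le v\le m^{-2\bar\alpha r}.\tag{3.1}$$

The case $v=0$ gives Theorem 1.

Suppose $\operatorname{dist}(z,L)\ge m^{-\alpha_1r}$, and take $P$ from Theorem 5. If $|N|\le m$, then $|\sqrt vN|\le m^{-\alpha_2r}$. Therefore

$$\mu_{n,v}(P^2)\le1+C^m\,\mathbb E\big[|N|^{2m};|N|>m\big]\le2.$$

By Lemma 3.1, $\mathcal M_{\sigma^2-v}(P^2)\le3$. Thus $X_{n,\sigma^2-v}(z)\ge\exp(2m^\eta)/3$, and $z\notin T_n(\sigma^2-v)$.

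Conversely, $X_{n,\sigma^2-v}$ is the sum of the squares of a basis that is orthonormal for $\mathcal M_{\sigma^2-v}$. Lemma 3.1 gives

$$\mu_{n,v}(X_{n,\sigma^2-v})\le M.\tag{3.2}$$

So the complement of $T_n(\sigma^2-v)$ has $\mu_{n,v}$-measure at most $Me^{-(\log m)^2}$. Since $f$ is Lipschitz, a ball of radius $m^{-\alpha_1r}$ centred on $L$ has measure at least $cm^{-\alpha_1r}$. It must therefore meet $T_n(\sigma^2-v)$. This proves (3.1).

For Theorem 2 it remains to show that $v=\hat s_n-\sigma^2$ lies in $[0,m^{-2\bar\alpha r}]$. Lemma 3.1 gives $v\ge0$. Also $v$ is finite, since $\mathcal M_s(z_1^2)\to-\infty$ as $s\to\infty$. Suppose $v>m^{-2\bar\alpha r}$.

For $P\in\mathcal P_m$, the polynomial $Q(a)=\mathcal M_{\hat s_n}(P(\cdot+a)^2)$ is nonnegative and has degree at most $2m$. If $|a|\le\sqrt v/m$, then

$$\mathcal M_{\sigma^2}(P(\cdot+a)^2)=\mathbb EQ(a+\sqrt vN)\le3\,\mathbb EQ(\sqrt vN)=3\mathcal M_{\sigma^2}(P^2).\tag{3.3}$$

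Indeed, the likelihood ratio of the shift is at most $e$ on $\{|N|\le m\}$. By Schwarz's inequality and Section 1e, the complement contributes at most $C^me^{-cm^2}\mathbb EQ(\sqrt vN)$.

By (3.2), some $z_0\in L$ has $X_{n,\sigma^2}(z_0)\le M$. Let $a$ be normal to $L$ at $z_0$, with length $m^{-\alpha_3r}\le\sqrt v/m$. Since $L$ is a simple regular $C^2$ curve, $\operatorname{dist}(z_0+a,L)=|a|$ for large $m$. Take $P$ from Theorem 5 for the point $z_0+a$. Then (3.3) and Lemma 3.1 give $\exp(2m^\eta)\le P(z_0+a)^2\le6M$, a contradiction. □

## 4. Proof of Theorem 3.

In this section $m=\lceil\log n\rceil$, and $\gamma_M$ is the standard Gaussian measure on $\mathbb R^M$. We need two lemmas.

**LEMMA 4.1.** *Let $f_1,\dots,f_k$, $k\le m$, be curves bounded by $K$ whose measures $\mu_n$ have the same moments up to degree $m$. Suppose their trajectories $L_j$ are pairwise more than $2\varepsilon$ apart in $d_H$. Then, for $n\ge n_0(K,\sigma)$,*

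$$\sum_j\mathbb P_{f_j}(d_H(\hat T_n,L_j)\le\varepsilon)\le C(K,\sigma)\sqrt k.$$

**LEMMA 4.2.** *Let $v\not\equiv0$ be a polynomial vector field on $\mathbb R^M$ of degree at most $mM$. For $\xi$ outside a set of $\gamma_M$-measure $C/m$, we have $v(\xi)\ne0$ and*

$$|v(\xi')-v(\xi)|\le|v(\xi)|/m\qquad\text{whenever }|\xi'-\xi|\le m^{-8D}.\tag{4.1}$$

To prove (b), identify the plane of the circle with $\mathbb C$. For a fixed $k$ and a small $c$, put

$$f_j(t)=\big(1+cm^{-\beta}\cos(2\pi(m+1)t+j/k)\big)e^{2\pi it},\qquad1\le j\le k.$$

These curves lie in $\mathcal C$, and their trajectories are at least $c'm^{-\beta}/k$ apart. For $a+b\le m$, the integral of $f_j^a\bar f_j^{\,b}$ vanishes unless $a=b$, and it does not depend on $j$. It equals the average over the design points, because $m(m+2)<n$. Apply Lemma 4.1 and let $k\to\infty$.

To prove (a), let $\mathcal S_K$ be the set of $f$ satisfying

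$$\|f\|_{C^2}\le K,\qquad|f(s)-f(t)|\ge|s-t|/K\ \text{ for }|s-t|\le\tfrac12,\qquad|f_{(1)}'|+|f_{(1)}''|\ge1/K,$$

where $f_{(1)}$ is the first coordinate. By Section 1h, these sets exhaust $\mathcal S$ up to a null set. So we may fix $K$.

Let $\xi\in\mathbb R^M$ consist of the last coordinates of $\xi_1,\dots,\xi_M$, and condition on all other coefficients in (0.2). The $M-1$ nonconstant moments of $\mu_n$ of degree at most $m$ are polynomials of degree at most $m$ in $\xi$. Let $l<M$ be the generic rank of their Jacobian matrix. Choose $l$ rows and $l+1$ columns containing a nonzero minor of order $l$. The signed minors of this submatrix form a nonzero vector field $v$ of degree at most $mM$. It is divergence free, and all the moments are constant along it.

Let $\mathcal G$ be the set of $\xi$ for which $|\xi|\le M$, $f\in\mathcal S_K$ and the conclusion of Lemma 4.2 holds. For $1\le j\le m$, let $\Phi_j$ be the flow of $v/|v|$ at time $jm^{-8D-1}$. This flow is injective and preserves the measure $|v|\,d\xi$. By (4.1), $\Phi_j$ changes $\gamma_M$ on $\mathcal G$ by a factor $1+o(1)$.

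Fix a point $\xi^*$, and consider those of its preimages $\Phi_j^{-1}\xi^*$ that lie in $\mathcal G$. They give the same moments. By (4.1), any two are at a distance between $\frac12m^{-8D-1}$ and $m^{-8D}$. The corresponding curves $f,\tilde f$ differ only in the last coordinate, by a trigonometric polynomial $\varphi$ of degree at most $M$ with

$$cM^{-r-1}m^{-8D-1}\le\|\varphi\|_\infty\le Cm^{-8D}.$$

By Bernstein's inequality, $|\varphi|\ge\|\varphi\|_\infty/2$ on an interval of length $c/M$. By the definition of $\mathcal S_K$, this interval contains a point $t$ with $|f_{(1)}'(t)|\ge c/M$. So $\tilde f(t)$ is at least $c|\varphi(t)|/M$ from the tangent line of $f$ at $t$. On the other hand, every point of $L$ within $|\varphi(t)|$ of $\tilde f(t)$ is within $C\varphi(t)^2$ of that line. The Hausdorff distance between the two trajectories is therefore at least

$$c\|\varphi\|_\infty/M\ge cm^{-D(r+10)-1}>2(\log n)^{-D(r+11)}.$$

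Let $p(\xi)$ be the conditional probability that $d_H(\hat T_n,L)\le(\log n)^{-D(r+11)}$. By Lemma 4.1, the sum of $p$ over these preimages is at most $C\sqrt m$. Integrating over $\xi^*$ gives $m\int_{\mathcal G}p\,d\gamma_M\le C\sqrt m$. This bound and Lemma 4.2 are uniform in the conditioning, and (a) follows.

PROOF OF LEMMA 4.1. Let $Q_j$ be the convolution of $N(0,\sigma^2I)$ with the measure $\mu_n$ of $f_j$. Expanding its density relative to $N(0,\sigma^2I)$ in Hermite polynomials gives

$$\|Q_j-Q_1\|_{L^1}\le2\Big(\sum_{l>m}(K/\sigma)^{2l}/l!\Big)^{1/2}\le n^{-2}.$$

The events $A_j=\{d_H(\hat T_n,L_j)\le\varepsilon\}$ are disjoint, so $\sum_jQ_j^{\otimes n}(A_j)\le2$. By Section 1g and Schwarz's inequality, $\mathbb P_{f_j}(A_j)\le C\,Q_j^{\otimes n}(A_j)^{1/2}$. Sum over $j$. □

PROOF OF LEMMA 4.2. Estimates of this kind appear in Kelley and Meka (2022); we give a direct argument. Let $Q$ be a scalar polynomial of degree at most $mM$. If $|\partial_jQ|>t|Q|$, then the $j$th coordinate is within $mM/t$ of a root of $Q$ in that variable. This has probability at most $(mM)^2/t$.

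For vector-valued $Q$ the same bound holds with a factor 2. To see this, pair $Q$ with an independent standard normal vector. Of two centred jointly normal variables, the one with the larger variance has the larger modulus with probability at least $\frac12$.

Apply this with $t=m^{6D}$ to the derivative tensors $\nabla^kv$, for all $k<mM$ and $j\le M$. Outside a set of measure $Cm^{3-2D}\le C/m$, we get $|\nabla^kv(\xi)|\le m^{7Dk}|v(\xi)|$ for every $k$. Taylor's formula gives (4.1). □

## 5. Proof of Theorem 5.

Put $d=D-1$ and $\theta=1/D$. We use coordinates $x=u+i\tau\in\mathbb C$ and $y\in\mathbb C^d$. For a continuous $b:\mathbb R\to\mathbb R^d$, define

$$h_b(x)=r\int_0^u(x-s)^{r-1}b(s)\,ds,\qquad\varrho_b(x,y)=\max\big(|\tau|,\ |y-h_b(x)|^{1/r}\big).\tag{5.1}$$

On the real axis, $h_b$ is $r!$ times the $r$-fold integral of $b$. Off the axis it is the usual almost holomorphic extension, with

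$$\bar\partial h_b=\tfrac r2(i\tau)^{r-1}b(u).\tag{5.2}$$

Thus $\varrho_b$ is an anisotropic distance to the real graph of $h_b$.

Call $b$ *tempered* if $|b(u)|\le r(1+|u|)$ for all $u$. In that case

$$|h_b(x)|\le4r^2|x|^r\qquad\text{for }|x|\le3,\tag{5.3}$$

and, for large $r$, $\varrho_b\le201$ on $\Omega=\{|x|<3,\ |y|<200^r\}$.

For a straight line, $\varrho_b^\kappa$ is not psh when $\kappa<1$. The first lemma says that for a random curve it is nearly psh as soon as $\kappa>1/D$.

**LEMMA 5.1.** *Let $\theta<\kappa<1$ and $\eta>0$. There are constants $A,\iota>0$ independent of $r$, numbers $p_r\to0$, and Borel sets $\mathcal G_r$ depending only on the restriction of $b$ to $[-A,A]$, with the following properties.*

(i) *If $b$ is a two-sided standard Brownian motion, then $\mathbb P\big(b\notin\mathcal G_r\mid b|_{[-\iota,\iota]}\big)\le p_r$.*

(ii) *If $r$ is large and $b\in\mathcal G_r$ is tempered, there is a psh function $w$ on $\Omega$ with $|w-\varrho_b^\kappa|\le\eta$.*

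The second lemma combines all scales. Choose $\rho\ge D$ with $L\subset\{|z|\le\rho-1\}$, and let $\mathbb B\subset\mathbb C^D$ be the ball of radius $100D\rho$ about the origin.

**LEMMA 5.2.** *Let $0<\varepsilon<1$ and $r\ge r_0(\varepsilon,D)$. For almost every $f\in\mathcal S$ and all small $\delta$, there is a psh function $U:\mathbb B\to[0,1]$ that vanishes at distance less than $\delta^{r+2}$ from $L$ and satisfies*

$$U(z)\ge\delta^{\theta+\varepsilon}\qquad\text{for all real }z\text{ with }|z|\le2\rho\text{ and }\operatorname{dist}(z,L)\ge\delta^{(1-\varepsilon)r}.$$

We first deduce the theorem. If $|z|>2\rho$, take $P=(\langle z,\cdot\rangle/\rho|z|)^m$. Otherwise choose $\varepsilon$ so small that

$$\alpha/(1-\varepsilon)<\alpha'\qquad\text{and}\qquad2\eta:=1-\alpha(\theta+\varepsilon)/(1-\varepsilon)>0,$$

and put $\delta=m^{-\alpha/(1-\varepsilon)}$. For large $r$ and $m$ we have $\delta^{r+2}\ge2m^{-\alpha'r}$.

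Apply Section 1c to $mU$. This gives a holomorphic $F$ with $F(z)\ge\exp(m^{2\eta})$. By the mean value inequality, $|F|\le Cm^{D\alpha'r}$ within distance $m^{-\alpha'r}$ of $L$, and $|F|\le Ce^m$ on the polydisc of radius $40\rho$. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $m$ has coefficient norm at most $Ce^m$, and it differs from $F$ by at most 1 on the ball of radius $2\rho$. Take the real parts of its coefficients and divide by $C'm^{D\alpha'r}$. The result is the required $P$.

Lemma 5.1 is proved in Section 6.

PROOF OF LEMMA 5.2. Let $\kappa=\theta+\varepsilon/4$. Fix $R$ so large that $R^{\varepsilon/4}\ge1000$ and $4/R+400/R^2\le R^{-\kappa}/2$. Apply Lemma 5.1 with $\eta=1/R$. Put $\ell_j=R^{-j}$, and define $J$ by $\ell_{J+1}<\delta\le\ell_J$.

Let $\mathcal N$ be the open complex neighbourhood of $L$ of radius $\ell_J^{r+2}$. Let $U$ be the supremum of all psh functions $\mathbb B\to[0,1]$ that vanish on $\mathcal N$. Its upper regularization belongs to the same family, so $U$ is psh.

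For fixed $a>0$ and large $J$, the family contains fixed small multiples of

$$(|\operatorname{Im}z|-\ell_J^{r+2})_+\qquad\text{and}\qquad\Big(a^2/8-\operatorname{Re}\sum_k(z_k-z_k^0)^2\Big)_+,$$

where $z^0$ is real and $\operatorname{dist}(z^0,L)\ge a/2$. Hence

$$U\ge c(a)>0\qquad\text{at distance at least }a\text{ from }L.\tag{5.4}$$

It remains to treat real points close to $L$. Let $f(t_0)$ be the nearest point of $L$. We may assume $t_0\in[\frac14,\frac34]$, since the argument can be repeated after a shift by $\frac12$. By the Fourier expansion of the Brownian bridge, $f^{(r)}=c_0\,r!\,W$ on $[0,1]$, where $c_0>0$ is a constant and $W-B$ is Lipschitz for a two-sided standard Brownian motion $B$.

*Step 1: most scales are good.* Fix a finite $\varepsilon_0$-net in the set of $D\times d$ matrices with orthonormal columns, where $4r^23^r\varepsilon_0<R^{-Dr}$. For a time $t$ and a matrix $V'$ in the net, put

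$$b_j(u)=\ell_j^{-1/2}\big(B(t+\ell_ju)-B(t)\big).$$

Call $j$ *good* if $b_j$ is tempered and $V'^{\mathsf T}b_j\in\mathcal G_r$. We claim that for large $r$

$$\mathbb P(\text{more than }\varepsilon J/16\text{ of the }j\in\{1,\dots,J\}\text{ are not good})\le2R^{-3J}.\tag{5.5}$$

Consider the seminorm $Y=\sum_{j\le J}\sup_u|b_j(u)|/(1+|u|)$. Its mean is at most $CJ$. On the Cameron–Martin unit ball it is at most $\|\sum_j\phi_j\|_{L^2}$, where $\phi_j(s)=\ell_j^{-1/2}(1+|s|/\ell_j)^{-1}$. Since $\langle\phi_j,\phi_k\rangle\le CR^{-|j-k|/4}$, this norm is at most $C\sqrt J$. If more than $\varepsilon J/32$ of the $b_j$ are not tempered, then $Y>\varepsilon rJ/32$. By Section 1f, this has probability at most $R^{-3J}$ for large $r$.

Next choose $k_0$ with $AR^{-k_0}\le\iota$. Use Lemma 5.1(i) along a residue class modulo $k_0$, conditioning each time on the finer scales. It shows that $k$ given scales all fail the condition $\mathcal G_r$ with probability at most $p_r^{k/k_0}$. Since $2^Jp_r^{\varepsilon J/32k_0}\le R^{-3J}$ for large $r$, (5.5) follows.

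By the Borel–Cantelli lemma, almost surely for large $J$ the event in (5.5) occurs for no $t\in\ell_J^2\mathbb Z\cap[0,1]$ and no $V'$ in the net.

*Step 2: coordinates.* Let $p$ be the Taylor polynomial of degree $r$ of $f(t_0+\cdot)$. Then

$$f(t_0+s)=p(s)+c_0E(s),\qquad E(s)=r\int_0^s(s-s')^{r-1}\big(W(t_0+s')-W(t_0)\big)\,ds'.$$

Let the columns of $V$ be an orthonormal basis of $f'(t_0)^\perp$. We use the coordinates $z=p(x)+c_0Vy$.

Since $f\in\mathcal S$, there is a small $\ell_*>0$, independent of $t_0$, for which the following hold. The coordinates are biholomorphic near the closure of

$$G_*=\{|\operatorname{Re}x|<2\ell_*,\ |\tau|<\ell_*,\ |y|<\ell_*\}.$$

The faces $|\tau|=\ell_*$ and $|y|=\ell_*$ are at distance at least $c\ell_*$ from $L$. Each point of $\mathcal N\cap G_*$ satisfies, for some real $|s|\le C\ell_*$,

$$x=s+O(s^2+\ell_J^{r+2}),\qquad\tau=O(\ell_J^{r+2}),\qquad y=V^{\mathsf T}E(s)+O(|s||E(s)|+\ell_J^{r+2}).\tag{5.6}$$

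From now on, good scales refer to a grid point $t$ within $\ell_J^2$ of $t_0$ and a net element $V'$ within $\varepsilon_0$ of $V$. Since $B$ is Hölder of order $\frac13$ on $[0,1]$ and $W-B$ is Lipschitz,

$$E(\ell_js)=\ell_j^\beta\big[h_{b_j}(s)+o(1)|s|^r(1+|s|)\big]\qquad\text{for }|\ell_js|\le C\ell_*.\tag{5.7}$$

Here and below, $o(1)$ tends to zero as $j\to\infty$, uniformly in $t_0$ and in $J\ge j$. We consider only scales $j_*\le j\le J$, where $j_*=j_*(f)$ is large.

Put $\varrho_*=\max(|\tau|,|y|^{1/\beta}/100)$, which is psh, and

$$G_j=\{|\operatorname{Re}x|<2\ell_j,\ \varrho_*<\ell_j\},\qquad S_j=G_*\cap\{|\operatorname{Re}x|\le2\ell_j,\ \varrho_*\ge\ell_j\},\qquad\omega_j=\inf_{S_j}U.$$

Call the faces $|\operatorname{Re}x|=2\ell_j$ the *ends* of $G_j$. The rest of $\partial G_j$ lies in $S_j$.

Suppose $\tilde w$ is psh near $\overline G_j$, is at most $\Gamma$ on $\overline G_j$, and is nonpositive on the ends and on $\mathcal N\cap G_j$. Then Section 1b and the maximality of $U$ give

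$$U\ge\omega_j\tilde w/\Gamma\qquad\text{on }G_j.\tag{5.8}$$

By (5.4), the same holds for $G_*$ with a constant in place of $\omega_j$.

*Step 3: reaching a good scale.* Let $j$ be good, and put

$$\tilde w=\varrho_*/\ell_j-\operatorname{Re}(x^2)/8\ell_j^2-\tfrac14.$$

On $\mathcal N\cap G_*$, (5.6) and (5.7) give $|y|\le5r\ell_j^\beta(1+|s|/\ell_j)^{r+1}$. For large $r$ it follows that $\varrho_*/\ell_j\le(1+s^2/\ell_j^2)/25$ there. Also $\operatorname{Re}(x^2)\ge s^2/2-o(1)\ell_j^2$. So $\tilde w\le0$ on $\mathcal N\cap G_*$.

On $S_j$ we have $\tilde w\ge\frac14$. For $k<j$, we have $\tilde w\le R^{2(j-k)}$ on $\overline G_k$, and $\tilde w\le0$ on its ends. Likewise $\tilde w\le\ell_j^{-2}$ on $\overline G_*$, and $\tilde w\le0$ on its ends. Since $S_j\setminus G_k\subset S_k$, (5.8) yields

$$\omega_j\ge c\ell_j^2,\qquad\omega_j\ge\tfrac14R^{-2(j-k)}\omega_k\quad(j_*\le k<j).\tag{5.9}$$

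*Step 4: crossing a good scale.* Let $j$ be good and $b=V'^{\mathsf T}b_j$. Rescale $x$ by $\ell_j$ and $y$ by $\ell_j^\beta$. Then $\overline G_j\subset\Omega$. With $w$ from Lemma 5.1, put

$$\tilde w=w-3/R-100\operatorname{Re}(x^2).$$

This is at most 302 on $\overline G_j$, and it is negative on the ends.

By (5.3), (5.6), (5.7) and the choice of $\varepsilon_0$, we have $\varrho_b\le R^{-D}$ and $\tau=o(1)$ on $\mathcal N\cap G_j$. Since $\kappa D>1$, it follows that $\tilde w\le0$ there.

On $S_{j+1}\cap G_j$, either $|\tau|\ge1/R$, or else $|x|\le3/R$ and $|y|\ge(100/R)^\beta$. By (5.3), $\varrho_b\ge1/R$ in both cases when $r$ is large. Hence $\tilde w\ge R^{-\kappa}/2$ on this set, and (5.8) gives

$$\omega_{j+1}\ge R^{-\kappa}\omega_j/1000.\tag{5.10}$$

*Step 5: conclusion.* Run through the good scales in $[j_*,J]$. Use (5.10) between adjacent ones, and (5.9) for the first one and across each gap. A gap of $k\ge1$ bad scales costs a factor at most $4R^{4k}$. The last good scale $j$ satisfies $j\ge(1-\varepsilon)J$, and for large $J$

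$$\omega_j\ge c\,1000^{-J}R^{-\kappa J-\varepsilon J/4}\ge\delta^{\theta+\varepsilon}.$$

Our point $z$ has coordinates $(0,y)$ with $|y|=\operatorname{dist}(z,L)/c_0\ge\delta^{(1-\varepsilon)r}/c_0$. Since $\beta>r$, it lies in $S_j$ for large $J$. □

## 6. Proof of Lemma 5.1.

Write $h=h_b$ and $\varrho=\varrho_b$. All constants in this section are independent of $r$. The randomness enters only through the next lemma.

**LEMMA 6.1.** *Let $K$ be a compact subset of the upper half-plane, and let $\varepsilon>0$. There are sets $\mathcal G_r$ as in Lemma* 5.1, *satisfying* (i), *with the following property. Let $r$ be large, let $b\in\mathcal G_r$ be tempered, and let $x_0=u_0+i\tau_0\in K$. Then there is a psh function $H$ near $K\times\mathbb C^d$, with $e^H$ continuous, such that*

$$H(x_0,\cdot)\equiv(1-\theta)\log\tau_0,\qquad H\le\log\varrho-\theta\log\tau+\varepsilon\quad\text{on }K\times\mathbb C^d.$$

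Assume this for the moment. Since $\kappa>\theta$, we can choose $\kappa'$ with $\kappa(1-\kappa)/(1-\theta)<\kappa'<\kappa$. Put $\kappa''=\kappa-\kappa'(1-\theta)$. For some $\delta_1\in(0,\frac12)$,

$$1+\kappa'(\log s-\theta\log t)+\kappa''(t-1)\le s^\kappa\qquad\text{whenever }s\ge t,\ |t-1|\le\delta_1.\tag{6.1}$$

Indeed, $s^\kappa-\kappa'\log s$ increases for $s\ge1-\delta_1$, so it suffices to take $s=t$. The difference of the two sides then vanishes at $t=1$ together with its first derivative. Its second derivative there is $\kappa'(1-\theta)-\kappa(1-\kappa)>0$.

We may assume $\eta<1$, and it is enough to obtain accuracy $12\eta$. Put

$$\tau_*=\eta^{1/\kappa},\qquad\varepsilon=\eta(\delta_1\tau_*)^2/16,\qquad K=\{|x|\le4,\ \tau\ge\tau_*/2\},$$

and

$$\psi=\max(\tau_*^\kappa+\varepsilon,\ |\tau|^\kappa+\varepsilon,\ \varrho^\kappa).$$

We claim that for each $z_0=(x_0,y_0)\in\overline\Omega$ there are $\delta\in(0,1)$ and a psh function $w_0$ on $\{|x-x_0|\le\delta\}\times\mathbb C^d$, with $e^{w_0}$ continuous, such that

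$$w_0(z_0)=\psi(z_0),\qquad w_0\le\psi+\eta\delta^2/4.\tag{6.2}$$

There are three cases, according to which term attains the maximum at $z_0$.

If it is the first term, take $w_0$ constant.

If it is the second, then $|\tau_0|\ge\tau_*$. By complex conjugation we may assume $\tau_0>0$. Take $\delta=\delta_1\tau_*$ and

$$w_0=\varepsilon+\tau_0^\kappa\big[1+\kappa'(H-(1-\theta)\log\tau_0)+\kappa''(\tau/\tau_0-1)\big].$$

Lemma 6.1 and (6.1) give $w_0\le\varrho^\kappa+4\varepsilon$, and (6.2) follows.

If it is the third, let $\varrho_0=\varrho(z_0)$ and $T(s)=\varrho_0^\kappa(1+\kappa\log(s/\varrho_0))$. Then $T(s)\le s^\kappa$, with equality only at $\varrho_0$. The pairs $(|\tau_0|,\varrho_0)$ that occur lie in a fixed compact set on which $|\tau_0|<\varrho_0$. So a single $\delta>0$ ensures that $T(|\tau_0|+3\delta)\le(|\tau_0|-\delta)_+^\kappa$.

The polynomial $h_0(x)=r\int_0^{u_0}(x-s)^{r-1}b(s)\,ds$ agrees with $h$ at $x_0$. For $|x-x_0|\le\delta$ and large $r$,

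$$|h-h_0|\le5r^2\delta(|\tau_0|+2\delta)^{r-1}\le(|\tau_0|+3\delta)^r.$$

Hence $|y-h_0|^{1/r}\le2^{1/r}\max(\varrho,|\tau_0|+3\delta)$. The psh function $w_0=T(|y-h_0|^{1/r})$ is thus at most $\varrho^\kappa+C/r$, and it satisfies (6.2) for large $r$.

We now patch these functions together, in the manner of Richberg (1968). Let $\Psi=\psi+\eta|x|^2$ and

$$w_1=w_0+\eta\big(|x|^2-|x-x_0|^2+\delta^2/2\big).$$

The added term is harmonic, so $w_1$ is psh. By (6.2), $w_1>\Psi$ at $z_0$, $w_1\le\Psi+\eta$ everywhere, and $w_1<\Psi$ where $|x-x_0|=\delta$.

Cover $\overline\Omega$ by finitely many of the open sets $\{w_1>\Psi\}$. At each point, let $w$ be the maximum of those chosen $w_1$ that are defined there. Near the boundary of its domain, each $w_1$ is dominated by another one, so $w$ is psh on $\Omega$. Finally $\Psi\le w\le\Psi+\eta$, which gives $|w-\varrho^\kappa|\le12\eta$. □

PROOF OF LEMMA 6.1. We shall construct a holomorphic function, affine in $y$, whose logarithm gives $H$. This amounts to inverting a block Hankel matrix.

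*Step 1: the matrix.* Put

$$\zeta=\frac{x-i}{x+i},\qquad\chi=\frac2{x+i},\qquad\varpi=1-|\zeta|^2=\tau|\chi|^2,\qquad\gamma(s)=\frac{2s^2}{1-s^2}.$$

Choose $s_0<s_1<s_2<1$ and $A$ with $K\subset\{|\zeta|<s_0\}$ and

$$\{|\zeta|\le s_2\}\subset Q:=\{|u|<A,\ 1/A<\tau<A\}.$$

For a polynomial $P(\zeta)$ and $a\in\{\theta,1-\theta,1\}$, let $\|P\|_a=\sup_{|\zeta|<1}|P|\varpi^{ar}$. The norm of $\zeta^k$ is attained where $ar\gamma(|\zeta|)=k$, that is, where $|\zeta|^2=k/(k+2ar)$. We use three consequences.

(N1) If $P=\sum c_k\zeta^k/\|\zeta^k\|_a$, then $\max|c_k|\le\|P\|_a\le\sum|c_k|$. The first inequality is Cauchy's estimate.

(N2) If $\deg P\le ar\gamma(s_1)$, then $\|P\|_a$ is attained in $|\zeta|\le s_1$, and $|P|\varpi^{ar}\le e^{-cr}\|P\|_a$ for $|\zeta|\ge s_2$. This holds because $s^{-\deg P}\max_{|\zeta|=s}|P|$ is nonincreasing.

(N3) If $j=\lfloor ar\gamma(s)\rfloor$, then $\|\zeta^j\|_a\le2s^j(1-s^2)^{ar}$. For $j\ge1$, compare with the real exponent $ar\gamma(s)$, and note that the maximizing radius for $j$ is at least $s/\sqrt2$. For $j=0$, use $(1-s^2)^{-1}=1+\gamma(s)/2$.

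Index the coordinates of $h$ by $0\le l<d$, and define

$$\Lambda_l(P)=\pi^{-1}\int_QP(\zeta)\chi^{2r}\,\bar\partial h_l\,du\,d\tau.$$

For a $\mathbb C^d$-valued polynomial $q$ and a scalar polynomial $v$, put $\langle q,v\rangle=\sum_l\Lambda_l(q_lv)$. If $b$ is tempered, (5.2) gives

$$|\chi^{2r}\bar\partial h|\le Cr^2\varpi^r\ \text{ on }Q,\qquad|\langle q,v\rangle|\le Cr^2\|q\|_\theta\|v\|_{1-\theta}.\tag{6.3}$$

Let $p=\lfloor\theta r\gamma(s_1)\rfloor$. Let $\mathsf A$ be the square matrix with rows $0\le j<dp$, columns $(k,l)$ with $0\le k<p$ and $0\le l<d$, and entries

$$\Lambda_l(\zeta^{k+j})\big/\big(\|\zeta^k\|_\theta\|\zeta^j\|_{1-\theta}\big).$$

The value $\theta=1/D$ enters here. Because $d\theta=1-\theta$, the $d$ components of $q$ have as many coefficients as $v$ has. Define

$$\mathcal G_r=\{b:|\det\mathsf A|\ge e^{-\varepsilon_1r^2}\},$$

with $\varepsilon_1>0$ chosen in the next step.

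*Step 2: a lower bound for the form.* Let $n_0=\lfloor(1-\theta)r\gamma(s_0)\rfloor$ and $n_1=\lfloor\varepsilon_2r\rfloor$, where $\varepsilon_2>0$ is so small that $n_0+n_1<dp$ for large $r$. We claim that, for suitable $\varepsilon_1,\varepsilon_2$ and every tempered $b\in\mathcal G_r$,

$$\sup\{|\langle q,v\rangle|:\deg q\le p+n_1,\ \|q\|_\theta\le1\}\ge e^{-\varepsilon r/2}\|v\|_{1-\theta}\qquad\text{if }\deg v\le n_0.\tag{6.4}$$

Suppose some $v$ with $\|v\|_{1-\theta}=1$ violates this. Its norm is attained at a point $\zeta_*$ with $|\zeta_*|\le s_1$. Let $P$ have degree at most $n_1$ and maximum modulus 1 on the unit disc.

On the circle $|\zeta-\zeta_*|=\delta$, the mean of $\log|\zeta-a|$ is at least $\log(\delta(1+|a|)/3)$, for every $a\in\mathbb C$. Factoring $P$ shows that the mean of $\log|P|$ is at least $n_1\log(\delta/3)$. The mean of $\log|v|$ is at least $\log|v(\zeta_*)|$. Therefore

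$$\|Pv\|_{1-\theta}\ge e^{-C\delta r}(\delta/3)^{n_1}\ge e^{-\varepsilon r/4},$$

if first $\delta$ and then $\varepsilon_2$ are chosen small.

Since $\langle q,Pv\rangle=\langle Pq,v\rangle$, we obtain

$$|\langle q,Pv\rangle|\le e^{-\varepsilon r/4}\|q\|_\theta\|Pv\|_{1-\theta}\qquad\text{for }\deg q<p.$$

The products $Pv$ span a space of dimension $n_1+1$. By (N1), $\mathsf A$ thus has $n_1+1$ singular values below $r^Ce^{-\varepsilon r/4}$. By (6.3), all its singular values are below $r^C$. So $|\det\mathsf A|\le\exp(-\varepsilon\varepsilon_2r^2/4+Cr\log r)$. With $\varepsilon_1=\varepsilon\varepsilon_2/5$, this contradicts $b\in\mathcal G_r$ for large $r$, and (6.4) is proved.

*Step 3: construction of $H$.* Let $\varpi_0$ and $\zeta_0$ be the values at $x_0$. The functional $v\mapsto\varpi_0^{(1-\theta)r}v(\zeta_0)$ has norm at most 1 for $\|\cdot\|_{1-\theta}$. By (6.4) and duality, it equals $\langle q,\cdot\rangle$ on polynomials of degree at most $n_0$, for some $q$ with $\|q\|_\theta\le e^{\varepsilon r/2}$. Hence the complex measure

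$$\nu=\pi^{-1}\chi^{2r}\,q\cdot\bar\partial h\,du\,d\tau\big|_Q-\varpi_0^{(1-\theta)r}\delta_{x_0}$$

annihilates $1,\zeta,\dots,\zeta^{n_0}$. Put

$$g(x)=\int\frac{d\nu(\tilde x)}{\zeta(x)-\zeta(\tilde x)},\qquad F(x,y)=(x-x_0)\big[\chi^{2r}q\cdot(y-h(x))+\zeta'(x)g(x)\big].$$

Since $\bar\partial(\zeta'g)=\pi\nu$, the function $F$ is holomorphic on $Q\times\mathbb C^d$. Moreover $F(x_0,\cdot)\equiv-\varpi_0^{(1-\theta)r}$.

For $j\le n_0$, the vanishing moments give

$$\zeta(x)^jg(x)=\int\frac{\zeta(\tilde x)^j\,d\nu(\tilde x)}{\zeta(x)-\zeta(\tilde x)}.$$

By (6.3), the right side has modulus at most $Cr^2e^{\varepsilon r/2}\|\zeta^j\|_{1-\theta}/|x-x_0|$ for $x\in K$. Take $j=\lfloor(1-\theta)r\gamma(|\zeta(x)|)\rfloor$ and use (N3). This gives

$$|(x-x_0)g|\le Cr^2e^{\varepsilon r/2}\varpi^{(1-\theta)r}.$$

Also $|\chi^{2r}q\cdot(y-h)|\le e^{\varepsilon r/2}\varpi^{(1-\theta)r}(\varrho/\tau)^r$. Since $\varrho\ge\tau$, for large $r$ we have

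$$|F|\le e^{\varepsilon r}\varpi^{(1-\theta)r}(\varrho/\tau)^r\qquad\text{on }K\times\mathbb C^d.$$

So $H=r^{-1}\log|F|-(1-\theta)\log|\chi|^2$ has the required properties. It remains to prove (i).

*Step 4: the entries have enough conditional variance.* Let $\deg P<Dp$ and $\|P\|_1=1$. By (5.2), $\Lambda_l(P)=\int_{-A}^A\phi\,b_l\,du$, where

$$\phi(u)=\frac r{2\pi}\int_{1/A}^AG(u+i\tau)(i\tau)^{r-1}d\tau,\qquad G=P(\zeta)\chi^{2r}.$$

We first show that

$$\int_{-A}^A|\phi|\,du\ge c.\tag{6.5}$$

By (N2), the norm of $P$ is attained at a point $x_1=u_1+i\tau_1$ with $|\zeta(x_1)|\le s_1$. There $|G(x_1)|=\tau_1^{-r}$. Consider the smooth function

$$\Gamma(x)=\sum_{j<r}\frac{(-i\tau)^j}{(u-x_1)^{j+1}}=\frac1{x-x_1}\Big[1-\Big(\frac{-i\tau}{u-x_1}\Big)^r\Big].$$

It satisfies $\bar\partial\Gamma=\frac r2(i\tau)^{r-1}(-1)^r(u-x_1)^{-r-1}$. Stokes' formula, Cauchy's formula and (N2) give

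$$(-1)^r\int_{-A}^A\frac{\phi(u)\,du}{(u-x_1)^{r+1}}=\frac1{2\pi i}\oint_{\partial Q}G\Gamma\,dx=G(x_1)+O(e^{-cr}\tau_1^{-r}).$$

Since $|u-x_1|\ge\tau_1\ge1/A$, (6.5) follows.

Let $\Phi_\pm(u)=\int_u^{\pm A}\phi$. Given $b$ on $[-\iota,\iota]$, the variance of $\Lambda_l(P)$ is

$$\int_\iota^A|\Phi_+|^2+\int_{-A}^{-\iota}|\Phi_-|^2.\tag{6.6}$$

We claim that for each $\varepsilon_3>0$ there is $\iota>0$ such that (6.6) is at least $e^{-2\varepsilon_3r}$, for all large $r$ and all such $P$.

Suppose (6.6) is smaller. The function $\int_u^A\Phi_+$ is then at most $Ce^{-\varepsilon_3r}$ in modulus on $[\iota,A]$. It is holomorphic and bounded by $e^{Cr}$ on the rectangle $|\operatorname{Re}u|<A+1$, $|\operatorname{Im}u|<1/2A$. At points within $2\iota$ of the segment $[\iota,A]$, the harmonic measure of the segment tends to 1 uniformly as $\iota\to0$. By Section 1d, for small $\iota$ the function is at most $Ce^{-\varepsilon_3r/2}$ at these points.

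Its second derivative is $\phi$. So Cauchy's estimate gives $|\phi|\le C\iota^{-2}e^{-\varepsilon_3r/2}$ on $[0,A]$. The same holds on $[-A,0]$. This contradicts (6.5) and proves the claim.

*Step 5: the determinant is rarely small.* Put $a_{l,k}=\Lambda_l(\zeta^k)/\|\zeta^k\|_1$ for $k<Dp$. Then $\det\mathsf A=\mathcal D(a)$, where $\mathcal D$ is a fixed homogeneous polynomial of degree $dp$.

Consider the monomial $\prod_{k<p}\prod_{l<d}a_{l,Dk+l}$. It arises from the assignment of the row $j=dk+l$ to the column $(k,l)$, and from no other. Indeed, any assignment producing it has the same value of $\sum(k+j)^2$, and hence the maximal value of $\sum kj$. By the rearrangement inequality, it sends the columns $(k,\cdot)$ to the rows $dk,\dots,dk+d-1$. The index $l$ then determines the row.

Because $d\theta=1-\theta$, we have $\|\zeta^k\|_\theta\|\zeta^{dk}\|_{1-\theta}=\|\zeta^{Dk}\|_1$. So the coefficient of this monomial has modulus at least

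$$\prod_{k,l}\|\zeta^{Dk+l}\|_1/\|\zeta^{Dk}\|_1\ge r^{-Cr}.$$

It follows that $|\mathcal D|\ge r^{-Cr}$ somewhere on the closed unit polydisc.

Given $b$ on $[-\iota,\iota]$, write $a=a^0+\mathsf T\xi$, where $\xi$ is a real standard normal vector and $\mathsf T$ is a complex matrix. By Step 4, (N1) and the independence of the coordinates of $b$, we have $|\mathsf T^{\mathsf T}c|\ge e^{-\varepsilon_3r}\max|c_{l,k}|$ for every complex vector $c$. Hence $\mathsf T$ maps the complex ball of radius $e^{2\varepsilon_3r}$ onto a set containing the unit polydisc. If $\varepsilon_3$ is small enough,

$$\sup\{|\mathcal D(\mathsf T\xi)|:\xi\text{ complex},\ |\xi|\le1\}\ge r^{-Cr}e^{-2\varepsilon_3r\,dp}\ge2e^{-\varepsilon_1r^2/2}.$$

This supremum is at most the Euclidean norm of the coefficients of $\mathcal D(\mathsf T\xi)$, which is the top homogeneous part of $\mathcal D(a^0+\mathsf T\xi)$. Projecting on the Hermite polynomials of degree $dp$ shows that the conditional $L^2$ norm of $\det\mathsf A$ is at least as large. Apply (1.2) to its real or imaginary part. We obtain

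$$\mathbb P\big(b\notin\mathcal G_r\mid b|_{[-\iota,\iota]}\big)\le C\,dp\,\exp(-\varepsilon_1r^2/2dp)\le Cre^{-cr},$$

which is (i). □

## 7. Remarks.

(i) *Consistency for every curve.* The set $T_n(\sigma^2)$ converges to $L$ almost surely for every Lipschitz $f$ on $[0,1]$, closed or not. Lemma 3.1 and (3.2) still hold. Points $z$ with $|z|\le2\rho$ at a fixed distance from $L$ are excluded by the polynomial $(1-|\cdot-z|^2/9\rho^2)^{\lfloor m/2\rfloor}$, and more distant points as in Section 5. Thus the law (0.2) is needed only for the rate.

(ii) *Random observation points.* Theorems 1 and 2 also hold if the points $k/n$ are replaced by i.i.d. points whose unknown density is bounded below. The proof uses the design only to know that an interval of length $m^{-C}$ receives a proportional share of the points.

(iii) *What is not proved.* The threshold $r_0$ is not made explicit, and we claim no improvement for small $r$. For fixed $r\ge r_0(\alpha,D)$, the exponent is located only between $\alpha r$ and $D(r+11)$. The rates do not cover endpoints or crossings, and they apply to almost every curve rather than to any prescribed one.

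(iv) *Questions.* Is $e(r,D)>\beta$ for every $r\ge2$, and is it equal to $D\beta$? For a random $k$-dimensional manifold, the count in Section 2 suggests the exponent $D\beta/k$. Is this correct as $\beta\to\infty$? The proof of Lemma 6.1 relies on one complex variable and does not settle it.
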